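# Recommender Systems With Unbounded Grades, in All Symmetric Norms at Once

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interactive recommender system asks each of $n$ users to grade a few of $m$ objects, and then estimates all remaining grades. Suppose that a user has $\alpha n$ peers within distance $D$ of her. For grades in $[0,1]$ and the $L_1$ distance, Azar, Nisgav and Patt-Shamir achieved error $O(D)$ with $O(\frac1\alpha\lceil\frac mn\rceil\lceil\frac{\log n}{D}\rceil\log^{3.5}(m+n))$ probes per user. In this paper we reduce the number of probes to $O(\frac1\alpha\lceil\frac mn\rceil\log^2(m+n))$, independently of $D$, and we strengthen the guarantee. Grades may be arbitrary real numbers, and $D$ may be unknown and different for each user. Most importantly, a single output has error $O(D)$ in *every symmetric norm simultaneously*, including $L_p$ for all $1\le p\le\infty$. We prove that for this guarantee our probe complexity is optimal when $m=n$ and $n^{-1/2}\le\alpha\le1/4$. We also show that the result does not extend to all monotone norms.

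## 1. INTRODUCTION

Recommender systems rest on the observation that people with similar tastes can share the work of trying things out. When grades are binary, the meaning of "similar" is clear: one counts disagreements. When grades are numbers, such as ratings, viewing times or prices, there are many reasonable meanings. One application may care about the total error, another about the squared error, and a third about the few worst mistakes. The choice matters, because a user's closest peers under one measure may be far from her under another. We show that an interactive system does not have to make this choice.

**The model.** Each of $n$ users holds an unknown grade for each of $m$ objects. The system learns a grade by asking the user to *probe* the object, and its cost, the *probe complexity*, is the largest number of probes made by one user. Given $0<\alpha\le1$ and a norm, let $D_i$ be the radius of the smallest ball around the grade vector of user $i$ that contains $\alpha n$ users. We would like to reconstruct that vector to within $O(D_i)$.

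**Previous work.** The interactive model originates in [9, 4], where each user looks for one good object. Awerbuch et al. [3] reconstruct entire vectors with logarithmic overhead when $\alpha n$ users agree exactly. Alon et al. [1] allow approximate agreement for binary grades. Their work was extended to dishonest users by Gilbert et al. [10], and its probe complexity was improved by Nisgav and Patt-Shamir [17].

The closest work to ours is by Azar, Nisgav and Patt-Shamir [6]. They consider grades in $[0,1]$, the $L_1$ norm, and a known bound $D\ge\max_iD_i$. Their Theorem 4.1 gives error $O(D)$ with probe complexity
$$O\left(\frac1\alpha\left\lceil\frac mn\right\rceil\left\lceil\frac{\log n}{D}\right\rceil\log^{3.5}(m+n)\right).$$
This bound is trivial for $D\le1/n$. The dependence on $1/D$ comes from running a binary algorithm on $\Theta(m\log n/D)$ virtual objects, so it remains when a better binary algorithm is substituted.

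**Our Contribution.** Our main result (Theorem 4.1) is an algorithm for arbitrary real grades with probe complexity
$$O\left(\frac1\alpha\left\lceil\frac mn\right\rceil\log^2(m+n)\right).$$
It is given neither a norm nor a radius. With high probability, its error is $O(D_i)$ for every user $i$ and every symmetric norm. Already for $L_1$, this saves a factor of $\lceil\log n/D\rceil\log^{1.5}(m+n)$ over [6]. The approximation factor is an absolute constant. It is very large, and we have not tried to optimize it.

The main obstacle is that uniform sampling cannot estimate distances in this setting: the whole distance between two users may come from one object. We use instead the fact that an error shared by many users can be found by sampling *users* for each object. Errors that are not shared are found by letting users compare their predictions.

We complement the algorithm with two lower bounds. First, a constant approximation in all symmetric norms requires $\Omega(\frac1\alpha\log^2n)$ probes when $m\ge n$ and $n^{-1/2}\le\alpha\le1/4$ (Theorem 5.1). This bound concerns the simultaneous guarantee; we do not claim optimality for $L_1$ alone. Second, there is a monotone norm for which an approximation factor below $1/(16\alpha)$ requires polynomially many probes (Theorem 5.2).

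**Related Work.** Solutions that are good in many norms at once have been studied in scheduling [5]. Interactive filtering with comparisons in place of grades is treated in [7]. Closeness up to $k$ exceptional coordinates appears in robust nearest neighbor search [11]. Nearest neighbor search that reads few coordinates of the query is studied in [13, 18]; there, unlike here, the other vectors are known.

We borrow several ideas. Sampling objects sparsely enough to avoid disagreements is in the spirit of [1]. Our weights on users follow the multiplicative method of [15], with uniform mixing as in [12]. Our weights on objects adapt Clarkson's reweighting technique [8]. The selection step is a noise-tolerant form of the farthest-pair tournament of Mahalanabis and Štefankovič [16], with credits reminiscent of [2]. The merging step is a variant of Lepskii's method [14].

**Organization.** Section 2 contains definitions and two probabilistic tools. Section 3 solves an on-line problem that we use as a subroutine. The main algorithm is in Section 4, and the lower bounds are in Section 5.

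## 2. PRELIMINARIES

**Basic concepts and notation.** The grades form a matrix $A\in\mathbb R^{n\times m}$, whose row $A_i$ is the *preference vector* of user $i$. We may assume $\alpha\ge1/n$, and we write
$$N=m+n,\qquad a=\lceil\alpha n/2\rceil,\qquad K=n/a\le2/\alpha .$$
Logarithms are base 2, and a maximum over an empty set is $0$. A (weighted) median is a value with at least half of the weight at or below it and at least half at or above it. Thus, if a median lies outside an interval, so does at least half of the weight.

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Every such norm is *monotone*, i.e., nondecreasing in the absolute value of each coordinate. For a given norm, $D_i$ is the least $D$ such that at least $\alpha n$ rows, counting $A_i$ itself, are within distance $D$ of $A_i$. The matrix is *$(\alpha,D)$-similar* if $D_i\le D$ for all $i$.

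Vectors $x,y$ are *$(k,\rho)$-close* if $|x_j-y_j|>\rho$ for at most $k$ objects $j$. Closeness obeys a triangle inequality in which both parameters add. Let $r_i(k)$ be the least $\rho\ge0$ such that at least $a$ rows are $(k,\rho)$-close to $A_i$. It is nonincreasing in $k$.

**Computational model.** The matrix is fixed in advance, and the algorithm knows only $n$, $m$ and $\alpha$. Probes are adaptive. Their results and the algorithm's random choices are public. *With high probability* (w.h.p.) means with probability at least $1-N^{-c}$ for any desired constant $c$, which affects only the constant in the probe complexity. We use union bounds over polynomially many events without further comment.

**Probabilistic tools.** We use the Chernoff bound, including the following standard form for adaptive sequences.

**FACT 2.1.** *Suppose that each of $\xi_1,\dots,\xi_T\in[0,1]$ has expectation at most $\delta$, conditioned on the history before it. Then $\sum_t\xi_t\le2\delta T$ with probability at least $1-e^{-\delta T/3}$.*

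**LEMMA 2.2.** *Fix numbers $d_1,\dots,d_m\ge0$. Let $Q$ contain each $j$ independently with probability $\pi_j$, and let $S=\{j:d_j>\max_{l\in Q}d_l\}$. Then for every $0<q\le1$,*
$$\mathbb E\sum_{j\in S}\pi_j\le1\qquad\text{and}\qquad\mathbb E\,|\{j\in S:\pi_j=q\}|\le\frac{1-q}{q}.$$

**Proof:** Renumber so that $d_1\ge\dots\ge d_m$. If $j\in S$, then $Q$ misses $1,\dots,j$. Hence the first expectation is at most $\sum_j\pi_j\prod_{l<j}(1-\pi_l)\le1$, and the second is at most $\sum_{s\ge1}(1-q)^s$. ∎

## 3. THE ON-LINE CASE: FOLLOWING UNKNOWN FRIENDS

We begin with a game played by one user. In each of $T$ iterations she chooses a *committee*, which is a nonnegative vector $x\in\mathbb R^n$ of total mass $a/4$. Then every user $v$ is assigned an arbitrary loss $\ell_v\ge0$. An unknown set of $a$ friends usually has losses at most $\lambda$, and she would like the same to hold for most of her committee.

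The difficulty is that $\lambda$ is unknown. Algorithm 1 therefore uses only the order of the losses. Its parameter is $\gamma\le1/2$, where $1/\gamma$ is an integer and $\gamma^{-2}$ divides $T$.

---
**Algorithm 1** COMMITTEE$(\gamma)$

1. Set $w_v=1/K$ for all $v$. Divide the iterations into *epochs* of length $\gamma^{-2}$. The *score* of $v$ is her largest loss so far in the current epoch.
2. In each iteration, choose the *greedy committee*: scan the users by nondecreasing score, setting $x_v=w_v$, until the mass reaches $a/4$. The last user scanned may get only part of her weight, and the rest get $0$.
3. After each epoch, compute the greedy committee $x$ for the final scores, and set
$$w_v\leftarrow(1-\gamma)\min\{2,w_v+x_v\}+\gamma/K\quad\text{for all }v.$$
---

By induction, $1/K\le w_v\le2$ and $\sum_vw_v\le a/\gamma$. For the last bound, note that $(1-\gamma)(a/\gamma+a/4)+\gamma a\le a/\gamma$. In particular, the total weight is at least $a$, so the committees are well defined, and their entries are at most $2$.

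**LEMMA 3.1.** *Let $F$ be a set of $a$ users and let $\lambda\ge0$. Call an iteration* noisy *if more than $\gamma^2a/4$ members of $F$ have loss above $\lambda$. Call it a* miss *if the users with loss above $\lambda$ have committee mass at least $a/16$. If $\nu$ iterations are noisy, then the number of misses is at most*
$$20\gamma T+\gamma^{-2}\bigl(\nu+2\log(2K)\bigr).$$

**Proof:** The epochs that contain a noisy iteration account for at most $\gamma^{-2}\nu$ misses. Call any other epoch *rich* if the users with final score at most $\lambda$ have total weight at least $a/4$, and *poor* otherwise.

Throughout a rich epoch, the committee is supported on users whose current score is at most $\lambda$. Each miss therefore moves users of total weight at least $a/16$ to scores above $\lambda$. This can happen at most $16/\gamma$ times in the epoch. There are $\gamma^2T$ epochs, so the rich ones account for at most $16\gamma T$ misses.

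In a poor epoch, at least $3a/4$ members of $F$ have final score at most $\lambda$, since no iteration is noisy. All of them have $x_v=w_v$ in Step 3, and fewer than $a/4$ of them have $w_v\ge1$. Hence at least $a/2$ members of $F$ have their weights multiplied by at least $2(1-\gamma)$. Moreover, in every epoch every weight is multiplied by at least $1-\gamma\ge2^{-2\gamma}$.

Consider $\Phi=\frac1a\sum_{v\in F}\log w_v$, which starts at $-\log K$ and never exceeds $1$. It changes by at least $-2\gamma$ in every epoch, and by at least $\frac12-2\gamma$ in a poor one. So there are at most $2\log(2K)+4\gamma^3T$ poor epochs, each with at most $\gamma^{-2}$ misses. Adding the three contributions proves the lemma. ∎

## 4. THE GENERAL CASE

We now turn to the reconstruction problem. We never work with a norm directly. Instead, we control the $k$-th largest error for every $k$.

**High-level algorithm.** Steps 1–3 are carried out for each *scale* $k=0,1,2,4,\dots$

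1. Compute a matrix in which almost every column is accurate for most members of a group of similar users.
2. Use it to compute a matrix in which half of the group have accurate rows.
3. Let each user select an accurate row for herself.
4. Merge the rows selected at the different scales.

The outcome is the following theorem, which we prove at the end of the section.

**THEOREM 4.1.** *There are an absolute constant $C$ and a polynomial-time algorithm with probe complexity*
$$O\left(\frac1\alpha\left(\log(2m)+\frac mn\log\frac2\alpha\right)\log N\right)\le O\left(\frac1\alpha\left\lceil\frac mn\right\rceil\log^2N\right)$$
*such that for every real matrix $A$, w.h.p. the output $\hat A$ satisfies the following for all users $i$.*

*(a) For every integer $k\ge0$, $\hat A_i$ is $(Ck,\,Cr_i(k))$-close to $A_i$.*

*(b) For every symmetric norm, $\|\hat A_i-A_i\|\le2C^2D_i$, where $D_i$ is measured in that norm.*

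For the analysis in Sections 4.1 and 4.2, fix a user $i$ and a scale $k$, and let $r=r_i(k)$. Fix a set $F$ of $a$ users whose rows are $(k,r)$-close to $A_i$. For $v\in F$ let $X_v=\{j:|A_{vj}-A_{ij}|>r\}$, so that $|X_v|\le k$. The algorithms know neither $r$ nor $F$.

**DEFINITION 4.1.** *A matrix $G$ is a* $(\beta,b,\rho)$-draft *if there is a set $X$ of at most $b$ objects such that, for each $j\notin X$, at most $\beta a$ users $v\in F$ have $|G_{vj}-A_{ij}|>\rho$.*

By counting, the unknown matrix $A$ is itself a $(\beta,k/\beta,r)$-draft for every $\beta>0$.

### 4.1 Refining a draft

Algorithm 2 is called twice. The first call has $G=A$, and produces a draft whose entries are all known. The second call uses that draft as $G$.

In each iteration, every user predicts her grades from her committee and is tested on a common sample of objects. An object gains weight if some user's error on it is seen to exceed all her test errors. In the second call, users also probe objects on which their predictions disagree. A user can learn from such a private probe because the whole column of $G$ is known.

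Let $\gamma\le10^{-3}$ be a constant with $1/\gamma$ an integer, and let $T=\Theta(\log N)$ be a sufficiently large multiple of $\gamma^{-2}$. Set
$$\kappa=\frac b{\gamma^3},\quad q=\frac1{1+\kappa},\quad Z=\frac{2K}{\gamma^3},\quad p=\min\left\{1,\frac{200}a\ln\frac{2Z}\gamma\right\},\quad p'=\min\left\{1,\frac1{\gamma a}\right\}.$$
All random choices below are independent.

---
**Algorithm 2** REFINE$(G,b,\gamma)$

Set $z_j=q/m$ for every object $j$. Each user starts her own copy of COMMITTEE$(\gamma)$. Repeat $T$ times:

1. *Predict.* Let $x^u$ be the committee of user $u$. In the first call, let $U_j$ contain each user with probability $p$, and let its members probe $j$. In the second call, let $U_j$ contain all users, and make no probes. Let $P_{uj}$ be a median of $(G_{vj})_{v\in U_j}$ with weights $x^u_v$, or $0$ if these weights are all zero.
2. *Test.* Let $Q$ contain each object $j$ with probability $\pi_j=\min\{z_j,q\}$. All users probe $Q$. Let $e_u=\max_{j\in Q}|P_{uj}-A_{uj}|$. Say that an object $j$ *surprises* $u$ if $|P_{uj}-A_{uj}|>e_u$.
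3. *Reweight.* Let $U'_j$ contain each user with probability $p'$, and let its members probe $j$. *Flag* $j$ if $z_j<q$ and $j$ surprises a member of $U'_j$. If the flagged objects have total weight at most $K/\gamma^2$, double their weights. Multiply every weight $z_j$ that was not doubled by $1-\gamma$.
4. *Compare (second call only).* Let $R$ contain each object with probability $q$. Let $V$ consist of $\lceil K/\gamma\rceil$ uniform samples from the users. If $R\neq\emptyset$, then for all users $u,v$ let $j_{uv}$ be the first object of $R$ that maximizes $|P_{uj}-P_{vj}|$; each $u$ probes $j_{uv}$ for all $v\in V$.
5. *Learn.* Let $f_u$ be the largest error $|P_{uj}-A_{uj}|$ on the objects that $u$ probed in Steps 2 and 4, attained at $j_u$. User $u$ gives COMMITTEE the losses $\ell_v=|G_{vj_u}-A_{uj_u}|$. If she probed no such object, $f_u$ and all losses are $0$.

Return $Y$, where $Y_{uj}$ is a median of the $T$ predictions $P^1_{uj},\dots,P^T_{uj}$.

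---

In the first call we have $j_u\in Q$, so the losses are known; we put $R=\emptyset$ in that call. Superscripts $t$ refer to iterations. We start the analysis with the object weights.

**LEMMA 4.2.** *At all times $\sum_jz_j\le Z$. W.h.p., each object is flagged at most $5\gamma T$ times.*

**Proof:** The total weight starts at $q\le Z$. If it is at most $Z$ before Step 3, then afterwards it is at most $(1-\gamma)Z+2K/\gamma^2=Z$.

A weight is doubled only when it is below $q$, so $z_j<2q$ always. If $z_j$ is doubled $d$ times, then $(q/m)2^d(1-\gamma)^T<2q$. Hence $d\le\log(2m)+2\gamma T\le3\gamma T$.

It remains to count the iterations in which flagged weights are not doubled. Given $P$ and $Q$, the expected flagged weight is at most $p'\sum_v\sum_{j\text{ surprises }v}\pi_j$. By Lemma 2.2, the expectation of this over $Q$ is at most $p'n\le K/\gamma$. So the flagged weight exceeds $K/\gamma^2$ with probability at most $\gamma$. By Fact 2.1, w.h.p. this happens at most $2\gamma T$ times. ∎

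In the next three lemmas we assume that $G$ is a $(\gamma^2/4,b,\rho)$-draft with exceptional set $X$, where $b\ge k$ and $\rho\ge r$. We write
$$\lambda=\rho+r,\qquad\mu=\rho+2r,$$
and note that $qb\le\gamma^3$. The case $b=k=0$ is included. There $\kappa=0$, and a count whose expectation is at most $\kappa$ is zero almost surely.

**LEMMA 4.3.** *W.h.p., each $u\in F$ has $f_u>\lambda$ in at most $31\gamma T$ iterations.*

**Proof:** We apply Lemma 3.1 to the committees of $u$. If $j_u\notin X\cup X_u$, then all but $\gamma^2a/4$ members of $F$ have loss at most $\rho+r$. So an iteration can be noisy only if $Q\cup R$ meets $X\cup X_u$, which has probability at most $4qb\le4\gamma^3$. W.h.p., then, $\nu\le8\gamma^3T$, and there are at most $29\gamma T$ misses.

Call a user $v$ *far* at $j$ if $|G_{vj}-A_{uj}|>\lambda$, and *near* otherwise. Call $j$ *misleading* if the far users have $x^u$-mass below $a/16$, and yet $|P_{uj}-A_{uj}|>\lambda$. If $f_u>\lambda$ and the iteration is not a miss, then $j_u$ is misleading. When $U_j$ contains all users, no object is misleading. This settles the second call, and the first call when $p=1$.

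Otherwise, $j$ can be misleading only if the far mass in $U_j$ is at least the near mass in $U_j$. Then the former is at least $pa/8$, or the latter is at most $pa/8$. These masses are sums of independent variables in $[0,2]$, with means below $pa/16$ and above $3pa/16$, respectively. By the Chernoff bound, $j$ is misleading with probability at most
$$e^{-pa/96}+e^{-pa/192}\le\gamma/Z.$$
Given the earlier iterations, $Q$ is independent of the sets $U_j$, and $\sum_j\pi_j\le Z$. So $Q$ contains a misleading object with probability at most $\gamma$. W.h.p. this occurs at most $2\gamma T$ times. ∎

Say that a pair $(v,t)\in F\times\{1,\dots,T\}$ *errs at* $j$ if $|P^t_{vj}-A_{ij}|>\mu$.

**LEMMA 4.4.** *W.h.p., there is a set $X'$ of at most $2b/\gamma^5$ objects such that at most $42\gamma aT$ pairs err at each $j\notin X'$. Consequently, $Y$ is an $(84\gamma,\,2b/\gamma^5,\,\mu)$-draft.*

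**Proof:** If $(v,t)$ errs at $j$, then $j\in X_v$, or $e^t_v>\lambda$, or $j$ surprises $v$ in iteration $t$. We split the last possibility into three, and count the pairs in each of the five cases. Weights refer to the beginning of iteration $t$.

(i) *$j\in X_v$.* All but $k/\gamma$ objects lie in at most $\gamma a$ of the sets $X_v$. For these objects the count is at most $\gamma aT$.

(ii) *$e^t_v>\lambda$.* Since $e_v\le f_v$, Lemma 4.3 bounds the count by $31\gamma aT$.

(iii) *$j$ surprises $v$, and $z_j\ge q$.* By Lemma 2.2, the expected number of such objects for a given pair is at most $(1-q)/q=\kappa$. By Markov's inequality and Fact 2.1, w.h.p. at most $2\gamma aT$ pairs have more than $\kappa/\gamma$ such objects. The other pairs have at most $aT\kappa/\gamma$ in total, so all but $\kappa/\gamma^2$ objects occur for at most $\gamma aT$ of them. For these objects the count is at most $3\gamma aT$.

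(iv) *$j$ surprises $v$, and $j$ is flagged.* Lemma 4.2 bounds the count by $5\gamma aT$.

(v) *$j$ surprises $v$, $z_j<q$, and $j$ is not flagged.* Suppose that $j$ surprises a fraction $\phi$ of $F$ in iteration $t$. The set $U'_j$ misses all these users with probability at most $e^{-\phi/\gamma}$. So the expected fraction of $F$ counted in this iteration is at most $\phi e^{-\phi/\gamma}\le\gamma$. By Fact 2.1, w.h.p. the count is at most $2\gamma aT$.

The counts add up to $42\gamma aT$, and we excluded at most $k/\gamma+\kappa/\gamma^2\le2b/\gamma^5$ objects. Finally, if $|Y_{vj}-A_{ij}|>\mu$, then $(v,t)$ errs at $j$ for at least $T/2$ values of $t$. For $j\notin X'$, this holds for at most $84\gamma a$ users $v\in F$. ∎

A draft need not contain any accurate row, because different users may be wrong in different columns. The comparisons in Step 4 overcome this.

**LEMMA 4.5.** *In the second call, w.h.p. at least $a/2$ rows of $Y$ are $(3b/\gamma^5,3\mu)$-close to $A_i$.*

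**Proof:** For $u,v\in F$, say that $v$ *exposes* $u$ in an iteration if $R\ne\emptyset$ and $|P_{uj}-A_{uj}|>\lambda$ at $j=j_{uv}$. Let $\phi_u$ be the fraction of $F$ that exposes $u$. If $V$ contains one of these users, then $f_u>\lambda$. Given $P$ and $R$, the set $V$ misses all of them with probability at most $e^{-\phi_u/\gamma}$. Hence $\phi_u\cdot\mathbf 1[f_u\le\lambda]$ has conditional expectation at most $\gamma$. Fact 2.1 and Lemma 4.3 give, w.h.p.,
$$\sum_t\phi^t_u\le33\gamma T\qquad\text{for all }u\in F.\tag{1}$$

Call a triple $(u,v,t)$ with $u,v\in F$ *discordant* if $P^t_u$ and $P^t_v$ are not $(\kappa/\gamma,2\mu)$-close. Consider two events in iteration $t$:

- More than $\kappa/\gamma$ objects $j$ satisfy $|P_{uj}-P_{vj}|>\max_{l\in R}|P_{ul}-P_{vl}|$.
- $R$ meets $X_u\cup X_v$.

The first has probability at most $\gamma$, by Lemma 2.2 and Markov's inequality. The second has probability at most $2qk\le\gamma$. So w.h.p., for each pair $u,v$, there are at most $4\gamma T$ iterations in which either occurs.

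Suppose that neither occurs and that the triple is discordant. Then at $j=j_{uv}=j_{vu}$ we have $|P_{uj}-P_{vj}|>2\mu=2\lambda+2r$, while $|A_{uj}-A_{vj}|\le2r$. Thus one of $u,v$ exposes the other. By (1), the number of discordant triples is at most $(4+2\cdot33)\gamma a^2T=70\gamma a^2T$.

It follows that at least half of the users $u\in F$ have at most $140\gamma aT$ discordant triples $(u,v,t)$. Fix such a $u$, and let $j\notin X'$ satisfy $|Y_{uj}-A_{ij}|>3\mu$. At least $aT/2$ pairs $(v,t)$ have $|P^t_{uj}-A_{ij}|>3\mu$. Discard the pairs that err at $j$ and those that are discordant with $u$. At least $(\frac12-182\gamma)aT\ge aT/4$ pairs remain, and each of them has $|P^t_{uj}-P^t_{vj}|>2\mu$.

A pair that is not discordant with $u$ satisfies the last inequality for at most $\kappa/\gamma$ objects. Hence there are at most $4\kappa/\gamma\le b/\gamma^5$ such objects $j$. Adding $X'$ completes the proof. ∎

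### 4.2 Selecting a preference vector

User $i$ must now find one of the accurate rows, without knowing $r$. She holds a tournament among sampled rows, always matching the two that are farthest apart. In Algorithm 3, Steps 1 and 2 are common to all users, and each user runs Steps 3 and 4 for herself. The parameters are
$$\gamma_1=10^{-9},\quad\gamma_2=10^{-3},\quad b_1=4k/\gamma_1^2,\quad b_2=2b_1/\gamma_1^5,\quad b_3=3b_2/\gamma_2^5,\quad s=7b_3+1.$$

---
**Algorithm 3** ONE_SCALE$(k)$, for user $i$

1. $B\leftarrow$ REFINE$(A,b_1,\gamma_1)$ (the first call).
2. $Y\leftarrow$ REFINE$(B,b_2,\gamma_2)$ (the second call).
3. Draw $M=\Theta(K\log N)$ rows of $Y$ uniformly and independently, and give each of these candidates credit $1$. A candidate is *live* while its credit is positive. If $s>m$, return any candidate.
4. The *gap* of candidates $y,y'$ is the $s$-th largest of the numbers $|y_j-y'_j|$. While at least two candidates are live:
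   - Take a live pair with the largest gap. Probe a uniformly random object $j$ among the $s$ objects on which they differ most.
   - The candidate closer to $A_{ij}$ gains one credit, and the other loses two. Ties are broken arbitrarily.

   Return the last live candidate.
---

**THEOREM 4.6.** *There is an absolute integer constant $C_0$ such that, w.h.p., the vector returned to user $i$ is $(C_0k,\,45r_i(k))$-close to $A_i$. Step 4 makes at most $2M$ probes.*

**Proof:** The total credit starts at $M$ and drops by one with each probe. No credit falls below $-1$, so there are at most $2M$ probes.

The matrix $A$ is a $(\gamma_1^2/4,b_1,r)$-draft. Since $84\gamma_1\le\gamma_2^2/4$, Lemma 4.4 shows that w.h.p. $B$ is a $(\gamma_2^2/4,b_2,3r)$-draft. Call a row *good* if it is $(b_3,15r)$-close to $A_i$. By Lemma 4.5, w.h.p. $Y$ has at least $a/2$ good rows. By the Chernoff bound, w.h.p. at least $M/(4K)$ candidates are good.

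We show that the output is $(8b_3,45r)$-close to $A_i$. This is trivial if $s>m$. Otherwise, follow the tournament as long as some live pair has gap above $30r$, and let $W$ be the total credit of the good candidates.

Two good candidates differ by more than $30r$ on at most $2b_3<s$ objects, so they are not matched during this period. A good candidate loses a match only if the probed object is one of its at most $b_3$ exceptions, which has probability at most $1/7$. Since $\frac67\cdot\frac12+\frac17\cdot4=1$, the process $2^{-W}$ is a supermartingale. The probability that $W\le0$ at the end of the period is therefore at most $2^{-M/(4K)}$.

So w.h.p. a good candidate is live when the period ends. The eventual winner is also live at that time, and is therefore $(7b_3,30r)$-close to that candidate. The claim follows from the triangle inequality. ∎

### 4.3 Merging the scales

Let $H=\lceil\log m\rceil+1$. Let $k_0=0$, and let $k_h=2^{h-1}$ for $1\le h\le H$. A larger scale promises a smaller error but allows more exceptions. For each object, we therefore move to larger scales for as long as the estimates remain consistent. This requires no further probes.

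---
**Algorithm 4** ALL_NORMS, for user $i$

1. For $0\le h\le H$, let $y^h$ be the output of ONE_SCALE$(k_h)$. The sets $U_j,U'_j$ are drawn once for each iteration of each of the two calls, and are shared by all scales.
2. Let $\tau_h$ be the least $\tau\ge0$ such that $y^g$ and $y^{g'}$ are $(2C_0k_{g'},\tau)$-close whenever $h\le g<g'\le H$. In particular, $\tau_H=0$.
3. Let $h_0=0$. While $h_l<H$, let $h_{l+1}$ be the least $h>h_l$ with $\tau_h\le\tau_{h_l}/2$.
4. For each object $j$, start with $l=0$, and increment $l$ as long as $h_l<H$ and $|y_j^{h_l}-y_j^{h_{l+1}}|\le\tau_{h_l}$. Output $\hat A_{ij}=y_j^{h_l}$.
---

**LEMMA 4.7.** *Suppose that each $y^h$ is $(C_0k_h,\rho_h)$-close to $A_i$, where $\rho_0\ge\dots\ge\rho_H\ge0$. Then $\hat A_i$ is $(7C_0k_h,13\rho_h)$-close to $A_i$ for every $h$.*

**Proof:** The triangle inequality gives $\tau_h\le2\rho_h$. Fix $h$, and let $l$ be the largest index with $h_l\le h$. By Step 3, $\tau_{h_l}\le2\tau_h\le4\rho_h$.

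At most $2C_0k_{h_{l'+1}}$ objects stop at a given index $l'<l$ in Step 4. As the scales grow geometrically, at most $4C_0k_h$ objects stop before index $l$. For every other object $j$,
$$|\hat A_{ij}-y_j^{h_l}|\le\tau_{h_l}+\tau_{h_{l+1}}+\dots\le2\tau_{h_l}.$$
Furthermore, $y^{h_l}$ is $(2C_0k_h,\tau_{h_l})$-close to $y^h$, which is $(C_0k_h,\rho_h)$-close to $A_i$. Adding up gives at most $7C_0k_h$ exceptions, and error at most $3\tau_{h_l}+\rho_h\le13\rho_h$ elsewhere. ∎

**Proof of Theorem 4.1:** *Part (a).* Sharing the sets $U_j,U'_j$ does not change the distribution of the run at any one scale. So w.h.p. Theorem 4.6 holds for all users and scales, and Lemma 4.7 applies with $\rho_h=45r_i(k_h)$. Given $k\le m$, take the least $k_h\ge k$. Then $k_h\le2k$ and $r_i(k_h)\le r_i(k)$, so (a) holds with $C=\max\{14C_0,585\}$. For $k>m$ there is nothing to prove.

*Part (b).* We derive this deterministically from (a). Let $x^*$ denote the absolute values of the entries of $x$, in nonincreasing order. Fix a symmetric norm. Let $g$ be the average of $(A_v-A_i)^*$ over the at least $\alpha n$ rows $A_v$ within distance $D_i$ of $A_i$. By symmetry and convexity, $\|g\|\le D_i$.

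For $0\le k<m$, Markov's inequality shows that at least half of these rows satisfy $(A_v-A_i)^*_{k+1}\le2g_{k+1}$. Hence $r_i(k)\le2g_{k+1}$. By (a), the vector $d=(\hat A_i-A_i)^*$ satisfies
$$d_{Ck+l}\le2Cg_{k+1}\qquad\text{whenever }1\le l\le C\text{ and }Ck+l\le m.$$
Split $d$ into $C$ vectors according to $l$. By symmetry and monotonicity, each has norm at most $2C\|g\|$. Thus $\|d\|\le2C^2D_i$.

*Complexity.* The probes in Steps 1 and 3 of REFINE are shared by all scales. By the Chernoff bound, w.h.p. their number for each user is
$$O\bigl(m(p+p')\log N+\log N\bigr)=O\left(\frac m{\alpha n}\log\frac2\alpha\,\log N+\log N\right).$$
For Step 2, Lemma 4.2 gives $\mathbb E[2^{|Q|}\mid\text{history}]\le e^Z$. So in each call, $\sum_t|Q^t|\le2ZT=O(K\log N)$ except with probability $(e/4)^{ZT}$. Step 4 of REFINE and the tournament also take $O(K\log N)$ probes. Summing over the $O(\log(2m))$ scales gives the stated bound. We enforce it in every execution by halting if it is about to be exceeded. All steps clearly take polynomial time. ∎

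## 5. LOWER BOUNDS

We first show that both logarithmic factors in Theorem 4.1 are necessary. One is the number of scales at which a user can have unrelated sets of friends. The other is the price of being right for all users. The notation in each of the following proofs is local to it.

**THEOREM 5.1.** *Fix $C\ge1$, and let $m\ge n$ and $n^{-1/2}\le\alpha\le1/4$. Suppose that on every $A\in[0,1]^{n\times m}$, with probability at least $1/2$, an algorithm achieves $\max_i\|\hat A_i-A_i\|\le C\max_iD_i$ in all symmetric norms. Then its probe complexity is $\Omega(\frac1\alpha\log^2n)$.*

**Proof:** Let $\Lambda=\lceil31C\rceil$, $J=\lfloor1/(4\alpha)\rfloor$ and $H=\lfloor\log n/(8\log\Lambda)\rfloor$. For each *level* $h=H+1,\dots,2H$, set aside $J$ blocks of $s_h=\Lambda^{2h}\ge n^{1/4}$ objects. All blocks are disjoint, and together they use at most $2J\Lambda^{4H}\le n$ objects.

Independently for each user and level $h$, draw a *type*. It is $0$ with probability $1/2$, and each of $1,\dots,J$ with probability $1/(2J)$. If the type is $\sigma\ne0$, each grade of the user in block $\sigma$ of level $h$ is independently $\Lambda^{-h}$ with probability $1-1/\Lambda$, and $0$ otherwise. All other grades are $0$.

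By the Chernoff bound, the following holds with probability $1-o(1)$. Each type at each level is shared by at least $\alpha n$ users, and no user has more than $2s_h/\Lambda$ zeros in her block at level $h$. We claim that on such a matrix, a successful output determines all the types.

Let $\|x\|_{(h)}$ be the sum of the $s_h$ largest absolute entries of $x$. The *template* of type $\sigma$ at level $h$ equals $\Lambda^{-h}$ on block $\sigma$ and zero elsewhere; for $\sigma=0$ it is the zero vector. In this norm, distinct templates of level $h$ are at distance $\Lambda^h$. The distance of a row from its template is at most
$$\sum_{g<h}\Lambda^g+s_h\Lambda^{-h-1}+\frac{2s_h}{\Lambda}\Lambda^{-h}\le5\Lambda^{h-1},$$
where the terms account for the lower levels, the higher levels and the zeros in the block. So $A$ is $(\alpha,10\Lambda^{h-1})$-similar. A successful output row is then within $(10C+5)\Lambda^{h-1}<\Lambda^h/2$ of the correct template, which proves the claim.

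By fixing the coins, we obtain a deterministic algorithm that finds all types with probability at least $1/2-o(1)$. Suppose that it makes at most $t=JH\log n/(4\log\Lambda)$ probes per user. A transcript only specifies the values of certain entries, so the parts of $A$ that belong to different (user, level) pairs remain independent given the transcript.

With probability $1-o(1)$, at least $n2^{-H-1}\ge n^{3/4}$ users have type $0$ at all levels, and so answer every probe with $0$. Consider any user whose answers are all $0$. At some level, the numbers $t_1,\dots,t_J$ of objects she probed in the blocks add up to at most $t/H$. At that level, the posterior odds of a nonzero type against type $0$ are $\theta=\frac1J\sum_\sigma\Lambda^{-t_\sigma}$. By convexity,
$$n^{-1/4}=\Lambda^{-t/(JH)}\le\theta\le1.$$
So any guess of this type is correct with probability at most $1/(1+\theta)\le1-n^{-1/4}/2$. By conditional independence, all guesses are correct with probability at most $o(1)+(1-n^{-1/4}/2)^{n^{3/4}}=o(1)$, a contradiction. Finally, $t=\Omega(\frac1\alpha\log^2n)$. ∎

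Next we show that symmetry cannot be weakened to monotonicity, even for a single known norm.

**THEOREM 5.2.** *Fix $0<\alpha\le1/4$. For infinitely many $n=m$ there are a monotone norm and a value $D$ with the following property. Any algorithm that, on every $(\alpha,D)$-similar binary matrix, has error below $D/(16\alpha)$ in all rows with probability at least $1/2$, has probe complexity $\Omega(\alpha\sqrt n/\log n)$.*

**Proof:** Let $p$ be a large prime, $s=\lceil9\alpha^{-1}\ln p\rceil$ and $n=m=sp$. The objects are the elements of $\{1,\dots,s\}\times\mathbb F_p$. A *line* is one of the $p^2$ sets $\{(l,cl+d):1\le l\le s\}$ with $c,d\in\mathbb F_p$. Each object lies on $p$ lines, and two objects lie on at most one common line. Define $\|x\|$ as the maximum of $\sum_{j\in S}|x_j|$ over all lines $S$.

Choose a hidden line $S_0$ uniformly at random. Each user draws one bit and uses it as her grade on all of $S_0$, and she draws a separate bit for every other object. All bits are independent, and each equals $1$ with probability $2\alpha$.

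With probability $1-o(1)$, each of the two grades on $S_0$ is held by at least $\alpha n$ users. Also, except with probability $np^2e^{-2\alpha s/3}=o(1)$, each row has at most $4\alpha s$ ones in $S\setminus S_0$ for every line $S$. The matrix is then $(\alpha,D)$-similar for $D=8\alpha s$.

Consider a deterministic algorithm that makes $t\le p/(10\sqrt n)$ distinct probes per user. Compare it with an experiment in which all answers are independent bits of mean $2\alpha$, unrelated to $S_0$. The two can be coupled to coincide until some user probes a second object of $S_0$. In the independent experiment this has probability at most $nt^2/p^2\le1/100$, and the expected fraction of users who probe $S_0$ at all is at most $t/p=o(1)$.

So with probability at least $0.98$, half of the users in the real execution never probe $S_0$. Given $S_0$ and the transcript, their grades on $S_0$ are still independent bits of mean $2\alpha$. For any output row, one of the two values of the bit gives error at least $s/2=D/(16\alpha)$. The algorithm therefore succeeds with probability at most $0.02+(1-2\alpha)^{n/2}$. By averaging over the coins, the same bound holds for randomized algorithms. The theorem follows, since $p/\sqrt n=\sqrt n/s$. ∎
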